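\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{times}
\usepackage{amsfonts,amsmath,amssymb}

\newcommand{\HH}{{\mathcal H}}
\newcommand{\KK}{{\mathcal K}}
\newcommand{\Sal}{{\mathcal S}}
\newcommand{\CC}{{\mathcal C}}
\newcommand{\MM}{{\mathcal M}}
\newcommand{\Av}{{\mathcal A}}
\newcommand{\OO}{{\mathcal O}}
\newcommand{\DD}{{\mathbb D}}
\newcommand{\RR}{{\mathbb R}}
\newcommand{\eps}{{\varepsilon}}
\newcommand{\wh}{\widehat}
\newcommand{\ol}{\overline}
\newcommand{\abs}[1]{\left\lvert#1\right\rvert}
\newcommand{\norm}[1]{\lVert#1\rVert}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{\LARGE \bf Signal injection for position estimation of Permanent-Magnet Synchronous Motors with unknown saturation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
Position estimation by signal injection relies on a saturation model, usually calibrated with the rotor in a known position. A sensorless drive sees only how well this model fits the current ripple. This paper asks whether a good fit implies a correct angle. We consider the averaged model of a salient motor, on an open convex set of operating points. If the Hessian of the torque with respect to the current is invertible on a dense set, every continuous estimate that fits the data with some energy-based model is exact up to a constant; this fails on any region where the Hessian is singular. If the Hessian is uniformly invertible, the model has bounded derivatives and the residual is uniformly small, the root-mean-square error up to a constant is at most proportional to the residual. We also show that with a rotating injection the second harmonic gives the speed, wherever the motor is salient, by a formula containing no motor parameter.
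\end{abstract}

\section{Introduction}
At low speed, the rotor position of a Permanent-Magnet Synchronous Motor (PMSM) can be read from the current ripple caused by a high-frequency voltage~\cite{JL}. Under load, cross-saturation turns the axes of the inductance matrix~\cite{GPV}, and at a given operating point this looks exactly like a rotation of the rotor. Jebai, Malrait, Martin and Rouchon~\cite{source} remove the resulting error, up to $70^\circ$ on their test motor, by a least-squares fit of the ripple to a saturation model derived from an energy function.

This leaves open how a drive without an encoder could know that its model is right. The only check provided by the fit is its residual, and a wrong model might well compensate for a wrong angle. The question studied here is therefore: \emph{does a small residual imply a small position error?}

Earlier work obtains the missing information in other ways. In~\cite{J11,J16,C17} the model is identified with the rotor locked in a known position. The closest of these to our work is~\cite{C17}, which recovers the flux by integrating the measured inductance matrix. The lock can be removed if the test is fast enough for the rotor to stay nearly still~\cite{Hink}, and the load-dependent error can be estimated online by dedicated procedures, for instance by varying the direction of the current~\cite{WangTIA,WangAccess}. The estimators of~\cite{PWM,Zhou} need no magnetic parameters, but are derived for constant inductances. We know of no uniqueness or stability theorem for injection data when the saturation law is arbitrary and the angle is unknown at every measurement.

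The paper makes two contributions. The main one is an answer to the question above, which depends on the Hessian determinant $\Delta$ of the torque as a function of the current. For a salient motor and a continuous estimate on an open convex set of operating points, a zero residual forces a constant error if $\Delta\neq0$ on a dense set, and does not if $\Delta\equiv0$. If $\Delta$ stays away from zero we obtain, for bounded models and small residuals, an error bound linear in the residual. The second contribution concerns a single trajectory, along which the residual proves nothing. There the second harmonic of the ripple yields the speed, without any model, as long as the motor is salient.

Two ideas are borrowed. The proof of the error bound follows the pattern of geometric rigidity estimates, namely exact rigidity, compactness and linearization~\cite{FJM,LLP}. In particular~\cite[Lemma~2.1]{LLP} shows, by taking a curl, that a gradient confined to a fixed elliptic curve of matrices is constant. Here the curve varies with the point and is unknown, and each measurement gives the matrix in only one direction; on the other hand we assume more regularity. The use of higher-order ripples as measurements, and their extraction by iterated sliding means, come from~\cite{third,demod}.

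Section~\ref{sec:model} sets up the problem and relates saliency to torque. Section~\ref{sec:pos} states and proves the results on the residual. Section~\ref{sec:speed} derives the speed formula by averaging, and section~\ref{sec:ex} gives examples, including the motor of~\cite{source}.

\section{The residual of an energy-based estimator}\label{sec:model}

\subsection{Notations}
We write $M_\mu$ for the rotation matrix of angle $\mu$ and $\KK:=M_{\pi/2}$, so that $\frac{d}{d\mu}M_\mu=\KK M_\mu$. We set $e_1:=(1,0)^T$ and $v_\mu:=M_\mu^Te_1$. The derivative of $f$ in the direction $v$ is $Df[v]$. Norms of matrices and tensors are Euclidean. The current in the rotor frame is $x:=(i_d,i_q)^T$; it ranges in a closed disc $\DD$ centered at the origin.

\subsection{Co-energy model}
We use the motor model of~\cite{source}, with the current as the variable. Let $W(x)$ be the co-energy, i.e.\ the Legendre transform of the magnetic energy $\HH$ plus the magnet term $\lambda i_d$. The total flux, the inductance matrix and its inverse are
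\[\psi:=\nabla W,\qquad L:=D^2W,\qquad G:=L^{-1}.\]
We assume that $W$ is $C^\infty$ and $L$ is positive definite on~$\DD$. The saliency matrix is
\[\Sal(\mu,i):=M_\mu G(M_\mu^Ti)M_\mu^T.\]
It satisfies
\begin{equation}\label{eq:equiv}
\Sal(\mu+s,M_si)=M_s\Sal(\mu,i)M_s^T,
\end{equation}
and differentiating at $s=0$ gives
\begin{equation}\label{eq:dmu}
\partial_\mu\Sal=\KK\Sal-\Sal\KK-D_i\Sal[\KK i].
\end{equation}

A \emph{model} is any $\wh W\in C^3(\DD)$ with positive definite Hessian; no parametric form is imposed. The associated objects carry a hat, and also satisfy \eqref{eq:equiv}--\eqref{eq:dmu}. For $B>0$, $\MM_B$ is the set of $C^4$ models with $\wh L\geq B^{-1}\mathrm{Id}$ whose derivatives of orders $2$ to $4$ are bounded by~$B$.

\subsection{Torque and saliency}
Up to a constant factor, the torque is $T(x):=x^T\KK\psi(x)$. Its gradient is
\begin{equation}\label{eq:gradT}
\nabla T=\KK\psi-L\KK x=\KK\Phi,
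\end{equation}
where $\Phi:=\psi+\KK L\KK x$ is the vector governing first-order observability in~\cite[section~II-E]{source}.

The matrix $\Sal(\mu,x)^{-1}$ is the Hessian of $x\mapsto W(M_\mu^Tx)$, and the derivative of this function with respect to $\mu$ at $\mu=0$ is $T$. Hence
\begin{equation}\label{eq:N}
N(x):=\partial_\mu\Sal(0,x)=-G\,D^2T\,G.
\end{equation}
Thus $\Phi\neq0$ is the condition of~\cite{source} for observability at nonzero speed, and $D\Phi\neq0$ expresses saliency. The condition for working without a known model will bear on
\[\Delta:=\det D^2T=\det D\Phi.\]
If $L(0)=\mathrm{diag}(L_d,L_q)$, the quadratic part of $T$ at the origin is $(L_d-L_q)i_di_q$. Whatever the saturation, we then have
\begin{equation}\label{eq:Delta0}
\Delta(0)=-(L_d-L_q)^2.
\end{equation}

\subsection{Statement of the problem}
Let $\mu:=\theta-\theta_c$ be the angle between the rotor and the $\gamma-\delta$ frame of the controller. An \emph{operating point} is a pair $p=(x,\mu)$. When a pulsating voltage is injected along the $\gamma$-axis, the averaging analysis of~\cite{source} provides the mean current and the normalized ripple
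\[i_{\gamma\delta}=M_\mu x,\qquad y=\Sal(\mu,i_{\gamma\delta})e_1.\]
These are our only data. We use neither the low-frequency voltage nor any knowledge of how the rotor moves between two measurements.

An estimator equipped with a model $\wh W$ returns an angle $\wh\mu=\mu+h(p)$, where $h$ is the position error. Its residual
\[\rho(p):=\bigl\lvert\wh\Sal(\wh\mu,i_{\gamma\delta})e_1-y\bigr\rvert\]
is known to the drive; the estimator of~\cite{source} minimizes it over~$\wh\mu$. By~\eqref{eq:equiv}, $\rho(p)=\abs{r(p,h(p))}$ with
\begin{equation}\label{eq:r}
r(x,\mu,h):=\bigl(\wh\Sal(h,x)-G(x)\bigr)v_\mu.
\end{equation}

The operating points fill a \emph{region} $Q:=U\times\Theta$. Here $\Theta$ is a nonempty bounded open interval, and $U$ is a nonempty open convex set with closure in the interior of $\DD$; both may be small. We say that the motor is \emph{salient on} $Q$ if
\begin{equation}\label{eq:S}
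N(x)v_\mu\neq0\quad\text{for all }(x,\mu)\in\ol Q.
\end{equation}
This means that, at fixed $i_{\gamma\delta}$, the ripple $y$ depends to first order on~$\mu$, which is needed for well-conditioned estimation even with the true model. By~\eqref{eq:N} it holds automatically if $\Delta\neq0$ on~$\ol U$.

If arbitrary tables of inductances were allowed, the residual would say nothing. Indeed, for any $h(x)$ small in $C^1$, the relation
\begin{equation}\label{eq:table}
\wh L\bigl(M_{h(x)}^Tx\bigr)=M_{h(x)}^TL(x)M_{h(x)}
\end{equation}
defines a table of symmetric positive definite matrices with error $h$ and zero residual. What matters is whether such a table can derive from an energy.

\section{Position estimation with an unknown model}\label{sec:pos}

\subsection{Main results}
\begin{theorem}\label{th:main}
Assume that the motor is salient on $Q$ and that $\Delta\neq0$ on a dense subset of~$U$. Let $\wh W$ be a model, and let the error $h:\ol Q\to\RR$ be continuous, with mean value~$h_0$.
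\begin{enumerate}
\item If $\rho\equiv0$, then $h\equiv h_0$ and $\wh\Sal(h_0,\cdot)=G$ on~$U$.
\item For all $B,\eta>0$ there is $\rho_0>0$ such that $\wh W\in\MM_B$ and $\sup\rho\leq\rho_0$ imply
\[\sup\abs{h-h_0}+\norm{\wh\Sal(h_0,\cdot)-G}_{C^1(\ol U)}\leq\eta.\]
\item Assume $\Delta\neq0$ on all of $\ol U$. For all $B>0$ there are $\rho_0,C>0$ such that $\wh W\in\MM_B$ and $\sup\rho\leq\rho_0$ imply
\begin{multline}\label{eq:main}
\norm{h-h_0}_{L^2(Q)}+\norm{\wh\Sal(h_0,\cdot)-G}_{L^2(U)}\\
\leq C\norm{\rho}_{L^2(Q)}.
\end{multline}
\end{enumerate}
The constants may depend on $W$ and $Q$, but not on $\wh W$ or~$h$.
\end{theorem}

Some comments are in order:
\begin{itemize}
\item the offset $h_0$ cannot be avoided, since replacing $\wh W(x)$ by $\wh W(M_{h_0}^Tx)$ and $h$ by $h-h_0$ changes neither $\rho$ nor membership of $\MM_B$. It is the choice of a zero on the rotor, and does not depend on the load
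\item no derivative of the residual appears in~\eqref{eq:main}. If $y$ is measured with a small uniform error $\sigma$, every model in $\MM_B$ and continuous estimate fitting the data within $\sigma$ have $\rho\leq2\sigma$. The error $h-h_0$ is then $\OO(\sigma)$ in $L^2$, the same order as with a known model.
\end{itemize}

The density assumption is exactly what is needed for the first assertion to hold on every subregion of~$Q$. Indeed, if it fails then $\Delta$ vanishes on a disc, where the next result applies.

\begin{theorem}\label{th:flex}
Assume that the motor is salient on $Q$ and that $\Delta\equiv0$ on~$U$. There are models arbitrarily close to $W$ in $C^4(\DD)$ for which $\rho\equiv0$ with a smooth nonconstant error~$h$.
\end{theorem}

For analytic energies, such as the quartic ones of~\cite{source}, continuity of the estimate is not needed to identify the model, and sign conventions remove the offset.

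\begin{theorem}\label{th:an}
Let $W$ and the model $\wh W$ be real analytic, with $\Delta\not\equiv0$ (by~\eqref{eq:Delta0}, $L_d\neq L_q$ suffices). If $\min_h\abs{r(p,h)}=0$ on a nonempty open set of operating points, then $\wh W(M_{h_0}^Tx)-W(x)$ is affine on $\DD$ for some constant~$h_0$. If moreover $W$ and $\wh W$ are even in $i_q$, and
\[(L_d-L_q)(\wh L_d-\wh L_q)>0,\quad\partial_1^3W(0)\,\partial_1^3\wh W(0)>0,\]
then $\wh L=L$ on~$\DD$.
\end{theorem}

The rest of the section proves these statements. We will often move the current along a circle. For a fixed $x_0\in U$, set $\Gamma(s):=\Sal(s,x_0)$ and $\wh\Gamma(s):=\wh\Sal(s,x_0)$. Then $\Gamma'(0)=N(x_0)$, and by~\eqref{eq:equiv}
\begin{equation}\label{eq:circle}
M_s\,r(M_s^Tx_0,\mu,h)=\bigl(\wh\Gamma(s+h)-\Gamma(s)\bigr)v_{\mu-s}.
\end{equation}

\subsection{Differentiable errors with zero residual}
\begin{lemma}\label{lem:loc}
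Assume~\eqref{eq:S}, and let $\wh W$ be a model and $h\in C^1(Q)$ with $r(p,h(p))=0$ on~$Q$. Then $h$ does not depend on $\mu$, $\wh\Sal(h(x),x)=G(x)$, and $dh=0$ wherever $\Delta\neq0$.
\end{lemma}

Suppose $\partial_\mu h\neq0$ at some point $(x_0,\mu_0)$. The map
\[(s,\mu)\mapsto(s,t):=\bigl(s,\,s+h(M_s^Tx_0,\mu)\bigr)\]
is then a local diffeomorphism at $(0,\mu_0)$. By~\eqref{eq:circle}, on a small rectangle of values of $(s,t)$,
\begin{equation}\label{eq:kernel}
\bigl(\wh\Gamma(t)-\Gamma(s)\bigr)w(s,t)=0,
\end{equation}
where $w(s,t):=v_{\mu(s,t)-s}$. Since $\partial_t\mu\neq0$, for fixed $s$ the vectors $w(s,t)$ are pairwise independent. The arc $\Gamma$ is not constant, because $\Gamma'(0)\neq0$. Neither is the arc $\wh\Gamma$: otherwise $\wh\Gamma-\Gamma(s)$ would annihilate two independent vectors for each~$s$, and $\Gamma$ would be constant.

On symmetric $2\times2$ matrices, the determinant is a quadratic form of signature $(1,2)$. By~\eqref{eq:kernel} it vanishes at every $\wh\Gamma(t)-\Gamma(s)$. Taking a difference in $s$ and then in $t$, we find that every $\Gamma(s)-\Gamma(s')$ is orthogonal, for this form, to every $\wh\Gamma(t)-\wh\Gamma(t')$. These two families span nonzero subspaces whose dimensions add up to at most~$3$. One of the arcs is therefore a segment of a line $P+\RR V$, with $V\neq0$.

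Let $P'$ be a point of the other arc. The polynomial $\tau\mapsto\det(P-P'+\tau V)$ vanishes on an interval, hence identically. So $P-P'$ and $V$ span a totally isotropic subspace, which in signature $(1,2)$ has dimension one. Thus $V$ has rank one and both arcs lie on the same line. Now $\wh\Gamma(t)-\Gamma(s)$ is a multiple of $V$, and for fixed $s$ there is at most one $t$ with $Vw(s,t)=0$. By~\eqref{eq:kernel} and continuity, $\wh\Gamma$ is constant, a contradiction.

Hence $h=h(x)$. The matrix $\wh\Sal(h(x),x)-G(x)$ annihilates $v_\mu$ for all $\mu\in\Theta$, so it is zero. Equivalently, \eqref{eq:table} holds.

We now use the energy. Let $\xi(x):=M_{h(x)}^Tx$ be the current in the estimated rotor frame, so that $d\xi=M_h^T(dx-\KK x\,dh)$. By~\eqref{eq:gradT}, the vector-valued $1$-form $\beta:=M_h^TLM_h\,d\xi$ satisfies
\begin{align*}
\beta&=M_h^T(L\,dx-L\KK x\,dh)\\
&=d(M_h^T\psi)+M_h^T\KK\Phi\,dh.
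\end{align*}
For $C^1$ functions $f$ and $h$, mollifying $h$ shows that $d(f\,dh)=df\wedge dh$ in the sense of distributions. Therefore, for every $C^1$ function $h(x)$,
\begin{equation}\label{eq:key}
d\beta=M_h^T\KK\,d\Phi\wedge dh.
\end{equation}
In our case \eqref{eq:table} says that $\beta=d(\wh\psi\circ\xi)$, so
\[d\Phi_1\wedge dh=d\Phi_2\wedge dh=0.\]
Where $\Delta\neq0$ the forms $d\Phi_1,d\Phi_2$ are independent, and $dh=0$. This proves Lemma~\ref{lem:loc}.

\subsection{Continuous errors with small residual}
No saliency is assumed for $\wh W$, so the implicit function theorem does not directly make $h$ differentiable. The next lemma provides a starting point.

\begin{lemma}\label{lem:sard}
Assume~\eqref{eq:S}. For every model there is $p\in Q$ such that $\partial_hr\neq0$ at all the zeros of $r(p,\cdot)$.
\end{lemma}

To see this, fix $(x_0,\mu_0)\in Q$ and set $\ell:=N(x_0)v_{\mu_0}\neq0$. For small $s$ the numbers $\ell^T\Gamma(s)v_{\mu_0}$ fill a nontrivial interval. By Sard's theorem one of them is a regular value of the $C^1$ function $t\mapsto\ell^T\wh\Gamma(t)v_{\mu_0}$. For this $s$, \eqref{eq:circle} shows that $p:=(M_s^Tx_0,\mu_0+s)$ has the required property.

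\begin{lemma}\label{lem:comp}
Assume~\eqref{eq:S} and $\Delta\neq0$ on a dense subset of~$U$. Let models $\wh W_k$ converge in $C^3(\DD)$ to a model $\wh W$. Let $h_k$ be continuous on $\ol Q$ with zero mean, and assume that the corresponding residuals $\rho_k$ tend to $0$ uniformly. Then $h_k\to0$ uniformly and $\wh G=G$ on~$\ol U$.
\end{lemma}

It is enough to prove this along a subsequence of any given subsequence. We may thus assume that the graphs of $h_k$ modulo $2\pi$ converge, for the Hausdorff distance, to a compact set $Z\subset\ol Q\times(\RR/2\pi\mathbb Z)$. This set projects onto $\ol Q$. The function $r$ associated with $\wh W$ satisfies
\begin{equation}\label{eq:unif}
\sup_{p\in\ol Q}\abs{r(p,h_k(p))}\to0,
\end{equation}
so it vanishes on~$Z$. The set $Z_0:=Z\cap\{\partial_hr\neq0\}$ is nonempty by Lemma~\ref{lem:sard}.

Let $(p_*,h_*)\in Z_0$ and $\ell:=\partial_hr(p_*,h_*)$. Choose $a\in(0,\pi)$ and then an open ball $\mathcal V$ centered at $p_*$ such that:
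\begin{itemize}
\item $\ell^T\partial_hr>0$ on $\ol{\mathcal V}\times[h_*-a,h_*+a]$
\item $\pm\ell^Tr>0$ on $\ol{\mathcal V}\times\{h_*\pm a\}$.
\end{itemize}
The zeros of $\ell^Tr$ in $\mathcal V\times[h_*-a,h_*+a]$ form the graph of a $C^1$ function $\kappa$ on~$\mathcal V$.

For large $k$, $h_k$ modulo $2\pi$ takes at some point of $\mathcal V\cap\ol Q$ a value in the arc $(h_*-a,h_*+a)$. By~\eqref{eq:unif} it never takes the values $h_*\pm a$ on $\mathcal V\cap\ol Q$. Since this set is connected, $h_k$ maps all of it into the arc. Consequently the whole part of $Z$ above $\mathcal V\cap\ol Q$ is the graph of $\kappa$, and it lies in~$Z_0$. In particular the projection of $Z_0$ is open in~$\ol Q$.

Moreover $r(p,\kappa(p))=0$ on $\mathcal V\cap Q$. Lemma~\ref{lem:loc}, applied on small regions, shows that $d\kappa=0$ on a dense subset of this convex set. So $\kappa$ is constant there, and $\wh\Sal(\kappa,x)=G(x)$ on the corresponding open set of currents. By~\eqref{eq:dmu} we also have $\partial_\mu\wh\Sal(\kappa,x)=N(x)$ on that set. By continuity,
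\[\abs{\partial_hr(p_*,h_*)}\geq\min_{\ol Q}\abs{N(x)v_\mu}>0.\]
This bound is the same at all points of $Z_0$, so $Z_0$ is compact.

The projection of $Z_0$ is nonempty, open and closed, hence equal to~$\ol Q$. Thus $Z$ is the graph of a locally constant function, i.e.\ of a constant $\kappa$, and $\wh\Sal(\kappa,\cdot)=G$ on~$\ol U$. It follows that $h_k\to\kappa$ uniformly modulo~$2\pi$. As $h_k$ is continuous on the connected set $\ol Q$, its oscillation tends to zero. As it has zero mean, $h_k\to0$ and $\kappa=0$ modulo~$2\pi$. This proves Lemma~\ref{lem:comp}.

To prove Theorem~\ref{th:main} we rotate the model so that $h_0=0$. The first assertion is Lemma~\ref{lem:comp} for a constant sequence. If the second were false, there would be counterexamples $\wh W_k\in\MM_B$, $h_k$ with $\sup\rho_k\to0$. After subtracting affine functions, the Arzel\`a--Ascoli theorem gives a subsequence of $\wh W_k$ converging in $C^3$ to a model. Then $\wh G_k\to\wh G$ in $C^1$, and Lemma~\ref{lem:comp} yields a contradiction.

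\subsection{The linear estimate}
We turn to the third assertion of Theorem~\ref{th:main}. We use the Ne\v cas inequality~\cite[chapter~I, section~2]{GR}: on a bounded connected Lipschitz domain $U$, a function $g\in L^2(U)$ with mean $\langle g\rangle$ satisfies
\begin{equation}\label{eq:necas}
\norm{g-\langle g\rangle}_{L^2(U)}\leq C_U\norm{\nabla g}_{H^{-1}(U)}.
\end{equation}

Keep $h_0=0$ and set $A:=\wh G-G$. Let $\eta\in(0,1]$, to be fixed later. By the second assertion we may assume $\abs h\leq\eta$ and $\norm A_{C^1(\ol U)}\leq\eta$. Below, $\norm\cdot$ is the $L^2(Q)$ norm, and constants depend only on $W$, $Q$ and~$B$.

By~\eqref{eq:dmu}, $\lvert\wh N-N\rvert\leq C\eta$. Taylor's formula then gives
\[\wh\Sal(h,x)-G(x)=A+hN+\OO(\eta\abs h).\]
So $e:=(A+hN)v_\mu$ satisfies
\begin{equation}\label{eq:e}
\norm e\leq\norm\rho+C\eta\norm h.
\end{equation}
Since $N$ is invertible on $\ol U$, we can write $N^{-1}A=A_0-g\,\mathrm{Id}$, with $A_0(x)$ traceless and $g(x)$ scalar, both $C^1$. Then
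\begin{align*}
N^{-1}e&=A_0v_\mu+(h-g)v_\mu,\\
(\KK v_\mu)^TN^{-1}e&=(\KK v_\mu)^TA_0v_\mu.
\end{align*}
A traceless matrix having every $v_\mu$, $\mu\in\Theta$, as an eigenvector is zero. The $L^2(\Theta)$ norm of $(\KK v_\mu)^TA_0v_\mu$ is therefore a norm on traceless matrices. The second relation thus controls $A_0$, and the first then controls $h-g$:
\begin{equation}\label{eq:alg}
\norm{A_0}+\norm{h-g}\leq C\norm e.
\end{equation}

Next, $\wh L-L=-\wh LAL=-LAL+\OO(\eta\abs A)$. With $A=NA_0-gN$ and~\eqref{eq:N}, this reads
\[D^2(\wh W-W)=-g\,D^2T+E,\quad\abs E\leq C\bigl(\abs{A_0}+\eta\abs g\bigr).\]
The rows of a Hessian are curl-free. Taking the curl of each row, we get
\[D^2T\,\KK\nabla g=\operatorname{curl}E.\]
The matrix $(D^2T)^{-1}$ is smooth on $\ol U$, so multiplication by it is bounded on $H^{-1}(U)$. Hence $\norm{\nabla g}_{H^{-1}(U)}\leq C\norm E$. Also $\abs{\langle g\rangle}\leq C\norm{h-g}$, because $h$ has zero mean. By \eqref{eq:necas} and~\eqref{eq:alg},
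\[\norm g\leq C\norm e+C\eta\norm g.\]
Together with \eqref{eq:e} and~\eqref{eq:alg}, this gives
\[\norm h+\norm g+\norm{A_0}\leq C\norm\rho+C\eta\bigl(\norm h+\norm g\bigr).\]
We fix $\eta$ with $C\eta\leq\frac12$ and absorb the last term. Since $\norm A\leq C(\norm{A_0}+\norm g)$, we obtain~\eqref{eq:main}. Theorem~\ref{th:main} is proved.

\subsection{Undetectable errors}
Theorem~\ref{th:flex} follows from reading~\eqref{eq:key} the other way. By~\eqref{eq:S}, $\Phi$ is not constant on $U$. Choose a vector $a$ such that $a^T\Phi$ is not constant on $U$, and set $h:=\eps a^T\Phi$. For small $\eps\neq0$ the map $\xi(x)=M_{h(x)}^Tx$ is a diffeomorphism of $\DD$, since it is $C^1$-close to the identity and preserves each circle $\abs x=\text{const}$.

On $U$ we have $d\Phi_1\wedge d\Phi_2=0$, so $\beta$ is closed by~\eqref{eq:key}. Fix $x_0\in U$ and let $\varphi$ be the primitive of $\beta$ on $\ol U$ with $\varphi(x_0)=\psi(x_0)$. The form $\varphi^Td\xi$ is closed too, because $M_h^TLM_h$ is symmetric. Let $w$ be its primitive with $w(x_0)=W(x_0)$. The Hessian of $w\circ\xi^{-1}$ at $\xi(x)$ is $M_h^TL(x)M_h$.

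As $\eps\to0$, $w-W\circ\xi\to0$ in $C^4(\ol U)$. By Whitney's extension theorem on the convex set $\ol U$, this function has an extension $w_1$ tending to $0$ in $C^4(\DD)$. For small $\eps$, $\wh W:=W+w_1\circ\xi^{-1}$ is a model satisfying~\eqref{eq:table} on~$\ol U$. Its residual is zero, which proves Theorem~\ref{th:flex}.

\subsection{Analytic energies}
Under the assumptions of Theorem~\ref{th:an}, the given open set contains a region $Q$ on whose closure $\Delta\neq0$. Take $p\in Q$ as in Lemma~\ref{lem:sard}. The zeros of $r(p,\cdot)$ are isolated, hence finite in number modulo~$2\pi$. Apply the implicit function theorem to a suitable component of $r$ at each of them. By compactness of the circle, there are a ball around $p$ and $C^1$ functions $\kappa_1,\dots,\kappa_m$ on it whose graphs contain all the zeros of $r$ above this ball.

The relatively closed sets $\{p':r(p',\kappa_l(p'))=0\}$ cover the ball, so one of them contains a region. By Lemma~\ref{lem:loc}, the corresponding $\kappa_l$ is a constant $h_0$ on this region, and $\wh W(M_{h_0}^Tx)-W(x)$ has zero Hessian on an open set. By analyticity it is affine on~$\DD$.

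Under the additional assumptions, $L(0)$ and $\wh L(0)=M_{h_0}^TL(0)M_{h_0}$ are diagonal, with distinct entries in the same order. Thus $M_{h_0}=\pm\mathrm{Id}$. The minus sign would reverse the third derivatives at the origin, so it is excluded. Theorem~\ref{th:an} is proved.

\section{Speed estimation along a single trajectory}\label{sec:speed}

\subsection{Insufficiency of the saliency matrix}
The previous results need a two-dimensional set of currents. Suppose instead that the current follows a smooth embedded arc $x(t)$ in the interior of $\DD$, as under a maximum-torque-per-ampere law. Then for any smooth $h_1(t)$ and small $\eps$, some model explains the full saliency matrix with the error $h=\eps h_1$.

Indeed, let $\nu$ be the unit normal to the arc $\xi:=M_h^Tx$, and set $E:=M_h^TL(x)M_h-L(\xi)$. Define $b$ and $a$ by $\dot b=E\dot\xi$ and $\dot a=b^T\dot\xi$, with zero initial values. Near the arc, slightly prolonged, set
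\[w(\xi+s\nu):=a+s\,b^T\nu+\tfrac12s^2\nu^TE\nu.\]
Along the arc $\nabla w=b$, hence $D^2w\,\dot\xi=E\dot\xi$. Also $\nu^TD^2w\,\nu=\nu^TE\nu$, so $D^2w=E$ there by symmetry. With a fixed cutoff function $\chi$ equal to $1$ near the arc, $\chi w$ is $\OO(\eps)$ in $C^2$. Then $W+\chi w$ is a model satisfying~\eqref{eq:table} along the arc.

\subsection{A formula without parameters}
One more order of averaging supplies what is missing. In the stator frame the motor equations read
\begin{align*}
\frac{d\psi_{\alpha\beta}}{dt}&=u_{\alpha\beta}-Ri_{\alpha\beta}\\
\frac J{n^2}\frac{d\omega}{dt}&=\frac32i_{\alpha\beta}^T\KK\psi_{\alpha\beta}-\frac{\tau_L}n\\
\frac{d\theta}{dt}&=\omega,
\end{align*}
with resistance $R$, inertia $J$, $n$ pole pairs and load torque~$\tau_L$. The current $i_{\alpha\beta}$ is the gradient with respect to $\psi_{\alpha\beta}$ of $H:=\HH(M_\theta^T\psi_{\alpha\beta}-\lambda e_1)$. Let $S$ and $\CC$ be the second and third derivatives of $H$ with respect to $\psi_{\alpha\beta}$; for a vector $v$, $\CC[v]$ is a symmetric matrix.

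Write $i$ for $i_{\alpha\beta}$. We have $S=\Sal(\theta,i)$, and $D_i\Sal[v]=\CC[S^{-1}v]$ by the chain rule. By~\eqref{eq:dmu}, the derivative of $\Sal$ with respect to the angle is
\begin{equation}\label{eq:P}
P:=\KK S-S\KK-\CC[S^{-1}\KK i].
\end{equation}
Along any smooth curve $(\psi_{\alpha\beta}(t),\theta(t))$ we therefore have $\frac{dS}{dt}=P\frac{d\theta}{dt}+\CC[S^{-1}\frac{di}{dt}]$. Since $P=M_\theta NM_\theta^T$, it follows whenever $N\neq0$ that
\begin{equation}\label{eq:speed}
\frac{d\theta}{dt}=\frac{\operatorname{tr}\Bigl(P^T\bigl(\frac{dS}{dt}-\CC[S^{-1}\frac{di}{dt}]\bigr)\Bigr)}{\operatorname{tr}(P^TP)}.
\end{equation}

Everything on the right-hand side can be measured. Apply the rotating injection
\[u_{\alpha\beta}=\ol u(t)+\widetilde uF'(\Omega t),\qquad F(\sigma):=(\cos\sigma,\sin\sigma)^T,\]
with $\widetilde u\neq0$ constant, and set $\eps:=1/\Omega$. Let $\Av$ be the sliding mean over $[t-2\pi\eps,t]$, let $j^2=-1$, and define
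\[c_m:=\Av^3\bigl(i_{\alpha\beta}e^{-jm\Omega t}\bigr),\qquad m=0,1,2.\]
With $\zeta:=(1,-j)^T$, the estimates of $i$, $S$ and $\CC$ are given by
\begin{equation}\label{eq:est}
\wh i=c_0,\qquad\wh S\zeta=\frac{2c_1}{\eps\widetilde u},\qquad\wh\CC[\zeta]\zeta=\frac{8c_2}{\eps^2\widetilde u^2}.
\end{equation}
The second relation gives the two columns of the real matrix~$\wh S$. The third gives the four entries of the real symmetric tensor $\wh\CC$, since for such a tensor
\[\CC[\zeta]\zeta=\begin{pmatrix}\CC_{111}-\CC_{122}-2j\CC_{112}\\\CC_{112}-\CC_{222}-2j\CC_{122}\end{pmatrix}.\]

\begin{theorem}\label{th:speed}
Let $\ol u$ and $\tau_L$ be smooth functions of time on $[0,t_f]$, and fix the initial state. Assume that without injection the current $x(t)$ stays in the interior of $\DD$, with $N(x(t))\neq0$. Let $\wh\omega$ be the right-hand side of~\eqref{eq:speed}, computed from the estimates~\eqref{eq:est}. Then $\wh\omega=\omega+\OO(\eps)$ as $\eps\to0$, uniformly on $[6\pi\eps,t_f]$.
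\end{theorem}

The estimator is causal, is valid at zero speed, and uses none of $R$, $J$, $\lambda$, $\HH$, $\ol u$, $\tau_L$. Integrating it gives the position on this time interval, up to a constant and an $\OO(\eps)$ error.

\subsection{Averaging and demodulation}
The proof uses third-order averaging~\cite{SVM}, which is short enough here to be written out. With $X:=(\psi_{\alpha\beta},\omega,\theta,t)$ and $u_1(\sigma):=(\widetilde uF(\sigma),0,0,0)$, the system has the form $\dot X=f(X)+u_1'(\Omega t)$, with $f$ smooth. Set $u_2(z,\sigma):=-Df(z)u_1'(\sigma)$. As $u_1''=-u_1$, we have $\partial_\sigma u_2=Df\,u_1$. Write
\[Df\,u_2+\tfrac12D^2f[u_1,u_1]-D_zu_2\,f=g_3(z)+\partial_\sigma u_3,\]
where $g_3$ is the mean in $\sigma$ of the left-hand side and $u_3$ is periodic in~$\sigma$. If $\dot z=f(z)+\eps^2g_3(z)$, Taylor's formula shows that $z+\eps u_1+\eps^2u_2+\eps^3u_3$, evaluated at $\sigma=\Omega t$, solves the system up to $\OO(\eps^3)$. Choose $z(0)=X(0)+\OO(\eps)$ so that the initial states agree. By Gronwall's lemma, $z$ stays within $\OO(\eps)$ of the solution without injection, and on $[0,t_f]$
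\[X=z+\eps u_1+\eps^2u_2+\OO(\eps^3).\]

Call a function \emph{slow} if it and each of its time derivatives are bounded uniformly in~$\eps$; smooth functions of $z(t)$ are slow. Let $\ol i,\ol S,\ol\CC$ be the values of $i,S,\CC$ along~$z$. Since $u_2$ contains only first harmonics, expanding the current gives
\[i_{\alpha\beta}=\sum_{m=-2}^2\eps^{\abs m}b_m(t)e^{jm\Omega t}+\OO(\eps^3),\]
with $b_m$ slow. Up to $\eps$ times slow functions,
\[b_0=\ol i,\qquad b_1=\tfrac12\widetilde u\,\ol S\zeta,\qquad b_2=\tfrac18\widetilde u^2\,\ol\CC[\zeta]\zeta.\]

For $b$ slow and $m$ a nonzero integer,
\[\Av(be^{jm\Omega t})=\frac{e^{jm\Omega t}}{2\pi}\int_0^{2\pi}\!\bigl(b(t-\eps\sigma)-b(t)\bigr)e^{-jm\sigma}d\sigma,\]
which is $\eps e^{jm\Omega t}$ times a slow function. Hence $\Av^3(be^{jm\Omega t})$ is $\OO(\eps^3)$, and its derivative is $\OO(\eps^2)$. The same bounds hold for $\Av^3$ applied to the remainder, because the derivative of $\Av q$ is $\bigl(q(t)-q(t-2\pi\eps)\bigr)/(2\pi\eps)$. Finally $\Av^3b-b$ and its derivative are $\OO(\eps)$ for slow~$b$. Therefore
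\begin{align*}
\eps^{-m}c_m&=b_m+\OO(\eps),\quad m=0,1,2,\\
\eps^{-m}\dot c_m&=\dot b_m+\OO(\eps),\quad m=0,1.
\end{align*}
So \eqref{eq:est} gives $\ol i,\ol S,\ol\CC$ and the time derivatives of $\ol i,\ol S$ within $\OO(\eps)$. Identity~\eqref{eq:speed} holds along $z$, its denominator is bounded away from zero, and its left-hand side is $\omega+\OO(\eps^2)$. This proves Theorem~\ref{th:speed}.

\section{Examples}\label{sec:ex}

\subsection{A surface-mounted test motor}
The motor of~\cite{source} has $L_d=7.9$~mH, $L_q=8.2$~mH and $\partial_1^3W(0)=-6\alpha_{3,0}L_d^3<0$. Its quartic energy defines an analytic co-energy on a disc around the origin, so Theorem~\ref{th:an} applies there. Given the signs of $L_d-L_q$ and $\alpha_{3,0}$, exact injection data on any open set of operating points determine its two inductances and five saturation parameters, without any position measurement.

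To see the size of $\Delta$, take the polynomial co-energy given by the first-order inversion in~\cite[section~II-D]{source}. Let $I_n$ be the rated current and $(X,Y):=(i_d,i_q)/I_n$. Up to a linear term, and in mH,
\begin{multline*}
T/I_n^2\approx-0.300XY-0.412X^2Y-0.447Y^3\\-0.144X^3Y-0.174XY^3.
\end{multline*}
On the axis $i_d=0$ this gives, in mH$^2$,
\[\Delta\approx2.21Y^2-(0.300+0.521Y^2)^2.\]
For $\abs Y\leq2$ it vanishes only at $\abs Y\approx0.22$. For this co-energy the linear estimate~\eqref{eq:main} thus holds around every other point of the segment. We have $\Delta=-0.09$ at zero current and $\Delta\approx1.5$ at rated current, where the nondegeneracy comes mainly from saturation.

\subsection{A salient motor with undetectable errors}
Take $c>0$ and, on a disc where its Hessian is positive definite,
\[W=\lambda i_d+\tfrac12L_0(i_d^2+i_q^2)-c\bigl(\tfrac23i_d^3+i_di_q^2\bigr).\]
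Then $T=\lambda i_q-c\,i_q^3$, so $\Delta\equiv0$, whereas $N$ has rank one for $i_q\neq0$. Under load, a known model therefore gives the position locally for all injection directions but one. Yet by Theorem~\ref{th:flex}, nearby models fit the same data perfectly with an error that depends on the load.

\section{Conclusion}
Deriving the saturation model from an energy lets a sensorless drive check its own estimate. For a salient motor and a continuous estimate on a region of operating points, a zero residual excludes load-dependent position errors when the Hessian of the torque is invertible on a dense set. It does not when this Hessian is singular throughout. Under uniform nondegeneracy and a priori bounds on the model, small residuals control such errors linearly.

The results concern the idealized motor of~\cite{source}, without space harmonics or iron losses, and have not been tested experimentally. The threshold $\rho_0$ comes from a compactness argument and is not explicit. The speed formula uses a harmonic of size $\Omega^{-2}$, and so calls for more accurate current measurements than ordinary signal injection.

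\end{document}
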